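# Momentum on the Query Clock: Blow-Up, Cycles, and the Only Safe Sampling Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling with gradient updates follows an equivalent loss, and it converges when that loss is convex. We ask whether the same is true with momentum when the optimizer advances only on queried observations. In the inertial small-step limit, it is not. For the exponential loss with any degree of exponential uncertainty weighting, we give a well-specified problem with two feature values and a strongly convex equivalent risk on which the momentum dynamics reach infinity in finite time, under every bounded damping schedule. We then classify all margin-based sampling rules under a mild regularity condition. Heavy-ball and Nesterov dynamics are safe on every distribution if and only if the sampling weight is an exponential function of the loss. For every other rule, and in particular for every nonconstant uncertainty score, there is a finite dataset on which Nesterov's dynamics, started at rest, converge to a nonconstant periodic orbit. For Lipschitz losses and log-Lipschitz scores, we determine the order of the damping that restores convergence and find that it is too large for acceleration.

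## 1 Introduction

An active learner sees many observations and pays for the labels of a few. Uncertainty sampling makes this choice with the current model, querying an observation with a probability that reflects the model's doubt. The labeled observations are then handed to an optimizer. In the simplest implementation, the optimizer never sees the rejected observations, so its time is measured in queries.

Liu and Li (2023) showed that, for binary classification, the expected update is a gradient step on an *equivalent loss*, and they proved convergence when this loss is convex. They also derived the equation followed by a momentum method on the query clock:

$$\ddot\theta+a(s)\dot\theta+\frac{\nabla R(\theta)}{r(\theta)}=0.\tag{1}$$

Here $R$ is the expected equivalent loss, $r$ is the query rate, and $a$ is the damping. They showed that dividing by $r$ preserves the stationary points and, under constant damping, the local stability of nondegenerate minima.

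These facts suggest that the clock is harmless. The force in (1) points exactly along the negative gradient, and for a first-order flow the factor $1/r$ only changes the speed. Our question is the global one: **for which sampling rules does momentum on the query clock converge?** To our knowledge, it has not been studied.

We answer it in three parts. First, convexity of the equivalent loss gives no protection. On the problem of estimating two coins, solutions of (1) can blow up in finite time, however weak the uncertainty weighting and however strong the damping (Theorem 1). Second, the safe rules are exactly the *Gibbs rules* $U=Ce^{\beta\ell}$ (Theorem 2). Passive sampling is the only Gibbs rule that can be evaluated without the label. Every other rule admits a self-sustained oscillation, which persists under Nesterov's vanishing damping (Theorem 3). Third, we find the order of the damping needed to suppress this oscillation, and we transfer the blow-up and the heavy-ball oscillation to the stochastic recursion.

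### 1.1 Related Works

**Uncertainty and loss-based sampling.** Mussmann and Liang (2018) relate uncertainty sampling to descent on a smoothed zero-one loss. Raj and Bach (2022) and Haimovich et al. (2024) prove convergence rates for first-order updates. The closest work is Liu and Li (2023, Section 6.2), from which we take equation (1) and the energy identity (3). Exponential weights are known to produce the gradient of a log-sum-exp objective. This fact underlies tilted risk minimization (Li et al., 2021) and the accelerated method of Ji et al. (2021). It gives the easy direction of Theorem 2, and our contribution is the converse.

**Failures of momentum.** For convex potentials, the continuous heavy-ball and Nesterov dynamics minimize the objective (Alvarez, 2000; Su et al., 2016). The heavy-ball cycles of Lessard et al. (2016) and Goujaud et al. (2025) are therefore effects of a finite step, whereas ours survive as the step tends to zero. Ochoa et al. (2025) show that a non-conservative field can destabilize Nesterov's equation. Our field is much more constrained: it is a positive multiple of a gradient, and its Jacobian at a nondegenerate minimizer is symmetric positive definite. Everett and Paquette (2026) study momentum with rare updates, in models where the update rate does not depend on the parameter and empty steps advance the optimizer.

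**Tools from dynamics.** Position-dependent forces without a potential are called curl forces (Berry and Shukla, 2012). We borrow the replacement of exponential walls by a billiard from cosmology (Damour et al., 2003). Simultaneous growth of two oscillators in 1:2 resonance goes back to Cherry (1925). We also use standard averaging and normal-form calculations (Sanders et al., 2007) and the ODE method of stochastic approximation (Benaïm, 1999).

## 2 Problem Setup

Consider a linear classifier with parameter $\theta\in\mathbb R^d$ and data $(X,Y)\in\mathbb R^d\times\{-1,+1\}$. All distributions in this paper have finite support. Write $Z=YX$, so that $m=\theta^\top Z$ is the margin. Every law of $Z$ arises from some law of $(X,Y)$.

A *rule* consists of a loss $\ell(m)$ and a sampling weight $U(m)$. It is an *uncertainty rule* if $U$ is even, so that $U$ can be computed before the label is seen. We also allow other weights, such as loss-based sampling from a labeled pool. The equivalent loss is defined by $\tilde\ell'=U\ell'$, and we set

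$$R(\theta)=\mathbb E[\tilde\ell(\theta^\top Z)],\qquad r(\theta)=\mathbb E[U(\theta^\top Z)],\qquad F=\nabla R/r .$$

**Assumption 1.** The loss is $C^1$ and nonincreasing, with $\ell'(0)<0$, and $U>0$. The functions $U$ and $\ell'$ are locally Lipschitz, and are $C^\infty$ outside a finite set $S\ni0$. At some $b\notin S$, we have $\tilde\ell''(b)>0$, $\tilde\ell'''(b)\ne0$ and $\tilde\ell''''(b)\neq0$.

The following uncertainty rules are studied by Liu and Li (2023).

**Example 1 (Probabilistic model).** Let $\ell(m)=\log(1+e^{-m})$ and $q=(1+e^{-m})^{-1}$. The weight is the entropy of $q$ or the least-confidence score $\min\{q,1-q\}$.

**Example 2 (Squared margin loss).** Let $\ell(m)=(1-m)_+^2$ and $U(m)=(1+\mu|m|)^{-1}$, with $0<\mu\le1$.

**Example 3 (Exponential loss).** Let $\ell(m)=e^{-m}$ and $U(m)=e^{-\mu|m|}$, with $0<\mu<1$.

In each case $\tilde\ell$ is analytic and non-polynomial on an interval containing a point of positive curvature, so Assumption 1 holds. In Examples 2 and 3, $\tilde\ell$ is convex.

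**The query clock.** Given $\theta_k$, the next queried observation $Z_{k+1}$ has density $U(\theta_k^\top z)/r(\theta_k)$ with respect to the law of $Z$. This holds both for a stream and for sampling with replacement from a pool. With steps $h_k>0$ and times $s_{k+1}=s_k+h_k$, the momentum recursion is

$$v_{k+1}=v_k-h_ka(s_k)v_k-h_k\ell'(\theta_k^\top Z_{k+1})Z_{k+1},\qquad \theta_{k+1}=\theta_k+h_kv_{k+1}.\tag{2}$$

Its small-step limit is (1). *Heavy-ball damping* is $a\equiv\gamma>0$. *Nesterov damping* is $a(s)=3/s$ on $[s_0,\infty)$, where $s_0>0$ as in Liu and Li (2023). Along a solution, for almost every $s$,

$$\frac{d}{ds}\Big(R+\tfrac12r\|\dot\theta\|^2\Big)=-\Big(ar-\tfrac12\dot r\Big)\|\dot\theta\|^2 .\tag{3}$$

A falling query rate thus removes energy and a rising one supplies it. We will see that the two effects need not cancel.

## 3 Finite-Time Blow-Up under a Convex Equivalent Loss

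### 3.1 The Two-Coin Problem

In one dimension every force has a potential, so a counterexample needs two parameters.

**Example 3 (Continued).** Let $X$ be uniform on $\{e_1,e_2\}\subset\mathbb R^2$, with $\Pr(Y=1\mid X=e_i)=p_i\in(0,1)$. The equivalent risk is a sum of one function of $\theta_1$ and one of $\theta_2$. It is strongly convex, because $\tilde\ell''\ge1-\mu$ on negative margins and both labels occur. Its minimizer $\theta_i^*=\frac12\log\frac{p_i}{1-p_i}$ is optimal among all predictors. The force is

$$F_i(\theta)=\frac{e^{-\mu|\theta_i|}}{e^{-\mu|\theta_1|}+e^{-\mu|\theta_2|}}\Big((1-p_i)e^{\theta_i}-p_ie^{-\theta_i}\Big).\tag{4}$$

The two coordinates interact only by competing for queries.

**Theorem 1 (Blow-up).** *Fix $\mu,p_1,p_2\in(0,1)$ and any bounded continuous damping $a\ge0$ on $[s_0,\infty)$. There is a nonempty open set of initial states $(\theta(s_0),\dot\theta(s_0))$ for which the solution of (1) with force (4) has a finite lifetime $s_\infty$, and*

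$$\|\theta(s)\|\to\infty,\qquad R(\theta(s))\to\infty\qquad\text{as }s\uparrow s_\infty .$$

*For $\mu=1/2$, the set contains states with zero velocity.*

The failure needs momentum, uncertainty weighting and the query clock together. Without momentum, $\dot\theta=-F(\theta)$ is a time change of a convergent gradient flow. At $\mu=0$, the force is the gradient of a strongly convex function. The same is true if rejected observations also advance the optimizer, since the force is then $\nabla R$.

### 3.2 The Mechanism

We describe the picture here and prove it in Appendix A. At high speed, the parameter moves in straight lines and bounces off steep walls. Put $\kappa=\mu/(1-\mu)$. In the sector $\theta_1>\theta_2>0$, the force points along $-e_1$, but its size depends on $\theta_1+\kappa\theta_2$. The clock has tilted the wall without tilting the force. The resulting reflection is oblique:

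$$(v_1,v_2)\longmapsto(-v_1-2\kappa v_2,\;v_2).$$

There is a stable spiral that meets four such walls in turn. Each bounce multiplies its speed by about $\kappa+\sqrt{1+\kappa^2}>1$, while the walls recede only logarithmically in the speed. The flight times therefore have a finite sum.

## 4 Characterization of the Safe Sampling Rules

Theorem 1 uses the growth of the exponential loss. We now show that non-convergence itself occurs for every rule outside one explicit family. We use a deliberately weak notion of success.

**Definition 1.** A rule is *safe* for a damping $a$ if, in every dimension and for every distribution, each bounded solution of (1) on $[s_0,\infty)$ satisfies $\liminf_{s\to\infty}\|\nabla R(\theta(s))\|=0$. It is a *Gibbs rule* if $U=Ce^{\beta\ell}$ for some $C>0$ and $\beta\in\mathbb R$.

**Theorem 2 (Safe rules).** *Under Assumption 1, fix heavy-ball damping with any $\gamma>0$, or Nesterov damping with any $s_0>0$. The following are equivalent:*

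1. *The rule is Gibbs.*
2. *The force $F$ is a gradient for every distribution.*
3. *The rule is safe.*

*In particular, an uncertainty rule is safe if and only if $U$ is constant.*

For a Gibbs rule, the potential is the tilted risk $\beta^{-1}\log\mathbb E[e^{\beta\ell}]$, read as $\mathbb E[\ell]$ at $\beta=0$. It is convex when $\ell$ is convex and $\beta\geq0$, so the classical convergence theory then applies. Every margin-based rule has an equivalent loss, but only Gibbs rules always retain a potential on the query clock.

Necessity in Theorem 2 follows from a more precise result.

**Theorem 3 (Self-sustained oscillation).** *Suppose a rule satisfies Assumption 1 and is not Gibbs. There are a distribution in dimension three, a nonconstant periodic orbit $\Gamma$ of $\ddot\theta=-F(\theta)$ through a rest state $(\theta_0,0)$, and constants $a_0,c,C>0$ with the following property. For heavy-ball or Nesterov damping with $a(s_0)\le a_0$, every solution of (1) that starts sufficiently close to $(\theta_0,0)$ satisfies*

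$$\operatorname{dist}\big((\theta(s),\dot\theta(s)),\Gamma\big)\le C\,a(s),\qquad \|\nabla R(\theta(s))\|\ge c\qquad\text{for all }s\ge s_0 .$$

*If $\tilde\ell$ is convex, then $R$ has a unique minimizer, with positive definite Hessian.*

Under Nesterov damping, the trajectory converges to $\Gamma$ at rate $O(1/s)$. Friction removes an infinite amount of energy along the way, and the clock replaces it. The condition $a(s_0)\le a_0$ is a choice of units, since rescaling the features matches any prescribed $\gamma$ or $s_0$.

The construction in Appendix B uses two modes with frequencies 1 and 2. Under a gradient force, such modes exchange energy, and one grows only at the expense of the other. For a non-Gibbs rule, the query rate can have a nonzero gradient at the minimizer. We use this gradient to reverse the sign of one coupling, so that both modes grow together. The fourth derivative of $\tilde\ell$ then detunes the resonance at a finite amplitude and stabilizes the oscillation.

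## 5 Extensions and Boundaries

### 5.1 How Much Damping Is Needed

When gradients are bounded, large damping does help. Let $\gamma_c(B)$ be the supremum of those $\gamma$ for which some distribution with $\|X\|\le B$ has a bounded heavy-ball solution, started at rest, with $\liminf\|\nabla R\|>0$.

**Proposition 1.** *Suppose a non-Gibbs rule satisfies Assumption 1, $|\ell'|\le G$, and $\log U$ is $\Lambda$-Lipschitz. Then*

$$\gamma_c(B)=c_*B,\qquad 0<c_*\le\sqrt{\Lambda G/2},$$

*where $c_*$ depends only on the rule. Every $\gamma\in(0,\gamma_c(B))$ fails on some distribution with $\|X\|\le B$.*

Both scores in Example 1 have $G=\Lambda=1$, so $\gamma>B/\sqrt2$ suffices for them. This safety has a cost. Along an eigendirection of $DF(\theta^*)$ with eigenvalue $\lambda\ll B^2$, the accelerated choice $\gamma=2\sqrt\lambda$ gives linearized decay rate $\sqrt\lambda$. A damping that is safe for all features of norm at most $B$ gives only $O(\lambda/B)$.

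### 5.2 The Stochastic Recursion

**Proposition 2.** *(i) Start (2) from a state covered by Theorem 1, with constant step $h$. For every $M$,*

$$\Pr\Big(\max_{k\le(s_\infty-s_0)/h}R(\theta_k)>M\Big)\to1\qquad\text{as }h\to0 .$$

*(ii) In Theorem 3, fix $a\equiv\gamma\le a_0$ and start (2) at $(\theta_0,0)$. There are $c',C'>0$ such that, for all deterministic steps with $\sum_kh_k=\infty$,*

$$\Pr\Big(\inf_k\|\nabla R(\theta_k)\|\ge c'\Big)\ge1-C'\sum_kh_k^2 .$$

Thus neither sampling noise nor a decreasing step size removes the heavy-ball oscillation.

## 6 Summary

A convex equivalent loss guarantees convergence of first-order uncertainty sampling, but the guarantee does not extend to momentum on the query clock. The dynamics can blow up on two coins, and every non-Gibbs rule satisfying Assumption 1 admits a persistent oscillation. One remedy is to advance the optimizer on rejected observations too, which restores the force $\nabla R$.

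These are worst-case statements about unaveraged iterates in the inertial scaling. We have not treated Nesterov's equation started at the singular time $s=0$. Blow-up from rest is proved only for $\mu=1/2$, and the exact constant $c_*$ remains open.

## Appendix A. Proof of Theorem 1

Let $\kappa=\mu/(1-\mu)$ and $\Phi(\theta)=\max_i|\theta_i|+\kappa\min_i|\theta_i|$. From (4),

$$|F_i(\theta)|\le e^{(1-\mu)|\theta_i|+\mu\min_j|\theta_j|}\le e^{(1-\mu)\Phi(\theta)}.\tag{5}$$

Put $u=\theta_1+\kappa\theta_2$. Uniformly over $\theta_2\ge0$, as $\theta_1-\theta_2\to\infty$,

$$F_1=(1-p_1+o(1))e^{(1-\mu)u},\qquad F_2=o(F_1).\tag{6}$$

The quarter turn $(\theta_1,\theta_2)\mapsto(\theta_2,-\theta_1)$ gives the same system with $(p_1,p_2)$ replaced by $(p_2,1-p_1)$. All estimates below are uniform over the four systems obtained in this way and over the starting time.

### A.1 One Quarter Turn

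Say that a solution has *crossing data* $(x,\sigma,V)$ at some time if, after a number of quarter turns,

$$\theta=(xL,0),\qquad\dot\theta=V(1,\sigma),\qquad L:=\frac{2\log V}{1-\mu}.$$

Define

$$\xi=(x,0)+\frac{1-x}{1+\kappa\sigma}(1,\sigma),\qquad\sigma^+=2\kappa+\frac1\sigma,\qquad x^+=\xi_2+\frac{\xi_1}{\sigma^+}.$$

Let $\Psi(x,\sigma)=(x^+,\sigma^+)$ on the open set

$$\mathcal D=\{(x,\sigma):0<x<1,\ \sigma>0,\ \xi_1>\xi_2,\ x^+<1\}.$$

**Lemma 1.** *Uniformly on compact subsets of $\mathcal D$, as $V\to\infty$, a solution with crossing data $(x,\sigma,V)$ reaches the next half-axis within time $O(L/V)$. Its new crossing data are $\big(x^++o(1),\ \sigma^++o(1),\ (\sigma+o(1))V\big)$. Meanwhile, $\theta/L$ stays within $o(1)$ of the broken line from $(x,0)$ through $\xi$ to $(0,x^+)$.*

*Proof.* Use the fast time $t=Vs$, and denote its derivatives by primes. Then

$$\theta''=-(a/V)\theta'-e^{-(1-\mu)L}F(\theta).$$

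Put $L_-=L-L^{1/3}$. Consider a stretch of duration $O(L)$ on which $\Phi\le L_-$, entered at speed $O(1)$. By (5), the velocity changes by $O(Le^{-(1-\mu)L^{1/3}})$ on this stretch, so the position differs from uniform motion by $o(1)$. We call this *free flight*.

*Approach.* The segment from $(x,0)$ to $\xi$ lies in $\{\theta_1>\theta_2\ge0\}$, where $\Phi=u$. Along it, $u$ increases to $1$. The solution therefore flies freely until $u=L_-$. It arrives at $L\xi+o(L)$ with velocity $(1,\sigma)+o(1)$.

*Bounce.* Follow the solution until $u$ returns to $L_-$, the elapsed time reaches $L^{1/2}$, or the speed reaches a large fixed constant, whichever happens first. Until then, $\theta=L\xi+o(L)$ with $\xi_1>\xi_2>0$, so (6) applies. The damping term is $O(1/V)=o(e^{-(1-\mu)L^{1/3}})$. Hence

$$u''=-(1-p_1+o(1))e^{(1-\mu)(u-L)},\qquad\theta_2''=o(|u''|).$$

In particular, $u$ is concave. Let $E(u)=\frac{2(1-p_1)}{1-\mu}e^{(1-\mu)(u-L)}$. On a monotone stretch between levels $u_1<u_2$, multiplying by $u'$ and integrating gives

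$$(u')^2\big|_{u_1}-(u')^2\big|_{u_2}=(1+o(1))\big(E(u_2)-E(u_1)\big).\tag{7}$$

It follows that $|u'|\le1+\kappa\sigma+o(1)$ and $\int|u''|\,dt=O(1)$. Thus $\theta_2'$ changes by $o(1)$, and the speed limit is not reached.

For a large constant $C$, (7) bounds $|u'|$ away from zero where $u\le L-C$. Where $u\ge L-C$, the deceleration $|u''|$ is bounded away from zero. So $u$ returns to $L_-$ in time $O(L^{1/3})$, before the time limit. Applying (7) to the ascent and to the descent gives $u'=-(1+\kappa\sigma)+o(1)$ at the exit. The exit velocity is therefore $(-(1+2\kappa\sigma),\sigma)+o(1)$.

*Departure.* The ray from $\xi$ in this direction meets the vertical axis at $(0,x^+)$. Up to the diagonal, $\Phi=u$ strictly decreases along it. Beyond the diagonal, $\Phi$ is affine along the ray and is below $1$ at both ends, because $x^+<1$. The solution thus flies freely to the axis.

After a quarter turn, its velocity in the original time is $V(\sigma,1+2\kappa\sigma)+o(V)$. The new value of $L$ is $L+O(1)$, which gives the stated crossing data. ∎

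### A.2 The Stable Spiral

Let $\lambda=\kappa+\sqrt{1+\kappa^2}>1$. Then $\lambda=2\kappa+1/\lambda$ and $1+\kappa\lambda=(1+\lambda^2)/2$. Substitution gives

$$\Psi(x,\lambda)=\big((2-x)/\lambda,\ \lambda\big).$$

Thus $(x_*,\lambda)$ is fixed, where $x_*=2/(1+\lambda)\in(0,1)$. It lies in $\mathcal D$, since there $\xi_1-\xi_2=2\lambda x_*/(1+\lambda^2)>0$. The Jacobian of $\Psi$ at this point is triangular, with eigenvalues $-1/\lambda$ and $-1/\lambda^2$.

Fix $\lambda_1\in(1,\lambda)$. A small ball in an adapted norm gives a compact neighborhood $\mathcal K\subset\mathcal D\cap\{\sigma>\lambda_1\}$ of the fixed point with $\Psi(\mathcal K)\subset\operatorname{int}\mathcal K$.

Suppose $(x_0,\sigma_0)\in\mathcal K$ and $V_0$ is large. By Lemma 1 and induction, all later crossings satisfy $(x_n,\sigma_n)\in\mathcal K$ and $V_{n+1}\ge\lambda_1V_n$. Their total duration is

$$\sum_nO\big(\log V_n/V_n\big)<\infty .$$

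The broken lines stay uniformly away from the origin, so $\|\theta\|\ge c\log V_n$ during the $n$th passage. Hence $\|\theta\|\to\infty$ in finite time, and $R\to\infty$ by strong convexity.

Crossings are transversal. All initial states near one of these therefore have a later crossing in $\operatorname{int}\mathcal K$ with large $V$. This gives an open set.

### A.3 Starting from Rest

Let $\mu=1/2$, so that $\kappa=1$ and $\Phi=|\theta_1|+|\theta_2|$. For large $L$, start at rest at $(L/2+\delta,L/2-\delta)$, where $|\delta|\le L^{1/2}$. Use the fast time $e^{L/4}s$. Within distance $o(L)$ of this point, (4) gives

$$F_1,F_2>0,\qquad F_1+F_2\asymp e^{u/2},\qquad F_2/F_1\asymp e^{(\theta_2-\theta_1)/2}.$$

Both coordinates decrease, so each moves by at most $L^{1/3}$ before $u$ reaches $L_-$. Multiplying the equation for $u$ by $u'$ and integrating gives $|u'|=O(1)$. The damping term is then negligible, and $-u''\asymp e^{(u-L)/2}$. Consequently $u$ reaches $L_-$ with $|u'|\asymp1$.

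At that moment, the ratio $\theta_2'/\theta_1'$ is a positively weighted average of past values of $F_2/F_1$. It is continuous in $\delta$. As $L\to\infty$, it tends to $0$ at $\delta=L^{1/2}$ and to $\infty$ at $\delta=-L^{1/2}$. Choose $\delta$ so that it equals $2/3$.

Free flight now takes the solution from $L(\frac12,\frac12)+o(L)$ to $(-L/4+o(L),0)$. After a half turn, its crossing data satisfy $(x,\sigma)=(\frac14,\frac23)+o(1)$ and $V\asymp e^{L/4}$.

It remains to check that the $\Psi$-orbit of $(\frac14,\frac23)$ stays in $\mathcal D$ and converges to the fixed point. Let $y_n$ be the value of $\xi_2$ at step $n$. Since $\xi_1+\xi_2=1$, the definitions give

$$\sigma_{n+1}=2+\frac1{\sigma_n},\qquad x_{n+1}=y_n+\frac{1-y_n}{\sigma_{n+1}},\qquad y_{n+1}=(1-y_n)\frac{\sigma_{n+1}-1}{\sigma_{n+1}+1}.$$

We have $y_0=3/10$, $\sigma_1=7/2$ and $y_1=7/18$, while $2<\sigma_n<3$ for $n\ge2$. Therefore $0<y_n<1/2$ and $0<x_n<1$ for all $n$, so the orbit stays in $\mathcal D$. Moreover $\sigma_n\to\lambda$, and the last recursion is a uniform contraction with convergent coefficients. The orbit thus converges to $(x_*,\lambda)$.

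For large $L$, finitely many applications of Lemma 1 bring the solution into $\operatorname{int}\mathcal K$, and Section A.2 applies. ∎

## Appendix B. Proof of Theorem 3

Multiplying the data measure by a constant does not change $F$. We therefore work with unnormalized positive measures.

### B.1 A Minimizer at Which the Query Rate Varies

Call a finitely supported positive measure $\nu$ on $\mathbb R\setminus S$ *balanced* if $\int m\tilde\ell'(m)\,d\nu=0$. Set

$$I(\nu)=\int mU'(m)\,d\nu,\qquad J(\nu)=\int m^2\tilde\ell''(m)\,d\nu .$$

**Lemma 2.** *If the rule is not Gibbs, some balanced $\nu$ has $I(\nu)\ne0$ and $J(\nu)>0$.*

*Proof.* The function $f(m)=m\tilde\ell'(m)$ takes both signs near $0$. Suppose that $I$ vanishes on all balanced measures. Single atoms show that $U'(m)=0$ wherever $f(m)=0$ and $m\notin S$. If $f(m_1)<0<f(m_2)$, the measure with weights $1/|f(m_i)|$ at $m_i$ is balanced. Hence $U'/\tilde\ell'$ takes the same value at $m_1$ and $m_2$.

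It follows that $U'=\beta\tilde\ell'=\beta U\ell'$ outside $S$, for a single constant $\beta$. Integration gives $U=Ce^{\beta\ell}$, a contradiction. So some balanced $\nu_1$ has $I(\nu_1)\ne0$.

Since $\tilde\ell'\le0$ and $\tilde\ell''(b)>0$, we have $\tilde\ell'(b)<0$. Take a small $m\notin S$ of sign opposite to $b$, and let $\nu_2=\delta_b+|f(b)/f(m)|\,\delta_m$. This measure is balanced. Because $\tilde\ell''$ is bounded near $0$,

$$J(\nu_2)=b^2\tilde\ell''(b)+O(|m|)>0 .$$

The measure $\nu_1+t\nu_2$ has both required properties for all large $t$. ∎

Fix such a $\nu$, normalized so that $2\int U\,d\nu=1$. Write $I=I(\nu)$ and $J=J(\nu)$.

### B.2 The Distribution

Let $\varepsilon>0$ be small. The measure of $Z\in\mathbb R^3$ has three parts:

- the image of $\nu$ under $m\mapsto\lambda_2me_2$;
- the image of $\nu$ under $m\mapsto\lambda_3me_3$;
- mass $\varepsilon/2$ at each of $w\pm\lambda_1\varepsilon^{-1/2}e_1$, where $w=(0,w_2,w_3)$.

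First choose positive $\lambda_j$ with

$$\lambda_1^2\tilde\ell''(b)=1,\qquad\lambda_2^2J=4,\qquad\lambda_3^2J=25 .$$

At $\theta^0=(0,1/\lambda_2,1/\lambda_3)$, the first two parts have zero risk gradient, query rate $1$, and $\partial_2r=\lambda_2I$. Put $\tau=\lambda_2I/2\ne0$, and fix $w$ by

$$w_2\,\tilde\ell'''(b)/\tilde\ell''(b)=\tau,\qquad w^\top\theta^0=b .$$

The full risk is even in $\theta_1$. The implicit function theorem in $(\theta_2,\theta_3)$ gives a critical point $\theta^*=\theta^0+O(\varepsilon)$ with $\theta_1^*=0$ and Hessian $\operatorname{diag}(1,4,25)+O(\varepsilon)$. If $\tilde\ell$ is convex, this is the unique minimizer.

The diagonal entries of $DF(\theta^*)$ are smooth functions of $(\lambda_1,\lambda_2,\lambda_3,\varepsilon)$. At $\varepsilon=0$ they are

$$\lambda_1^2\tilde\ell''(w_2/\lambda_2+w_3/\lambda_3),\qquad\lambda_2^2J,\qquad\lambda_3^2J .$$

Their Jacobian in the $\lambda_j$ is triangular and invertible. We can therefore adjust the $\lambda_j$ smoothly by $O(\varepsilon)$ so that the entries are exactly $1$, $4$ and $25+\varepsilon\delta$. The constant $\delta$ is chosen below.

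Write $\theta=\theta^*+\varepsilon\zeta$, $a=\varepsilon g$ and $(\omega_1,\omega_2,\omega_3)=(1,2,5)$. Put $m=w^\top\theta=b+O(\varepsilon)$. For bounded $\zeta$, the last two atoms contribute

$$\begin{aligned}
&\varepsilon\lambda_1^2\tilde\ell''(m)\zeta_1+\tfrac16\varepsilon^2\lambda_1^4\tilde\ell''''(m)\zeta_1^3+O(\varepsilon^3)&&\text{to }\partial_1R,\\
&\varepsilon w_j\tilde\ell'(m)+\tfrac12\varepsilon^2w_j\lambda_1^2\tilde\ell'''(m)\zeta_1^2+O(\varepsilon^3)&&\text{to }\partial_jR,\quad j=2,3 .
\end{aligned}$$

They contribute $\varepsilon U(b)+O(\varepsilon^2)$ to $r$, so

$$r(\theta)/r(\theta^*)=1+\varepsilon(2\tau\zeta_2+\lambda_3I\zeta_3)+O(\varepsilon^2).$$

Dividing $\nabla R$ by $r$ turns (1) into

$$\ddot\zeta_j+\omega_j^2\zeta_j=-\varepsilon\big(g\dot\zeta_j+f_j(\zeta)\big)+O(\varepsilon^2),\tag{8}$$

where

$$\begin{aligned}
f_1&=-\tau\zeta_1\zeta_2+q\zeta_1^3+[\zeta_1\zeta_3],\\
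f_2&=\tfrac\tau2\zeta_1^2+[\zeta_3,\ \zeta_2^2,\ \zeta_2\zeta_3,\ \zeta_3^2],\\
f_3&=\delta\zeta_3+[\zeta_2,\ \zeta_1^2,\ \zeta_2^2,\ \zeta_2\zeta_3,\ \zeta_3^2].
\end{aligned}$$

Here $q=\tilde\ell''''(b)/(6\tilde\ell''(b)^2)\ne0$, and each bracket denotes some linear combination of the listed monomials. The coefficient $-\tau$ in $f_1$ is the sum of $\tau$ from the risk and $-2\tau$ from the clock.

The right side of (8) is smooth and even in $\sqrt\varepsilon$. It is therefore smooth in $\varepsilon$ up to $\varepsilon=0$.

### B.3 The Return Map

For now, let $g$ be constant. Set $A_j=\zeta_j-i\dot\zeta_j/\omega_j$, so that

$$\dot A_j=i\omega_jA_j+\frac{i\varepsilon}{\omega_j}(g\dot\zeta_j+f_j)+O(\varepsilon^2).$$

To average over the unperturbed motion, substitute $\zeta_j=(A_j+\bar A_j)/2$ and keep the terms of frequency $\omega_j$ in equation $j$. No bracketed monomial contributes. The averaged coefficients of $\varepsilon$ in the three equations are

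$$-\tfrac g2A_1-\tfrac{i\tau}4\bar A_1A_2+\tfrac{3iq}8|A_1|^2A_1,\qquad-\tfrac g2A_2+\tfrac{i\tau}{16}A_1^2,\qquad\big(-\tfrac g2+\tfrac{i\delta}{10}\big)A_3 .$$

Let $\psi=\arg A_1$, and define

$$p=\tfrac{\tau^2}{64}|A_1|^2,\qquad W=\tfrac\tau4A_2e^{-2i\psi},\qquad\Xi=A_3e^{-5i\psi},\qquad N=p-|W|^2 .$$

Put $\chi=24q/\tau^2\neq0$ and $\Omega=\chi p-\operatorname{Re}W$. In the slow time $\varepsilon s$, the averaged equations give $p'=(-g+2\operatorname{Im}W)p$ and

$$N'=-gN,\qquad W'=-\tfrac g2W+ip-2i\Omega W,\qquad\Xi'=\Big(-\tfrac g2+i\big(\tfrac\delta{10}-5\Omega\big)\Big)\Xi .\tag{9}$$

We use $y=(N,W,\Xi)\in\mathbb R^5$ as coordinates on the section $\{\psi=0\}$, in the region $p>0$. Since $\dot\psi=1+O(\varepsilon)$, we may take $\psi$ as the independent variable. Then $dy/d\psi$ is $\varepsilon$ times a smooth $2\pi$-periodic field. Integration over one period shows that the return map is

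$$P(y,g)=y+2\pi\varepsilon H(y,g,\varepsilon),$$

where $H$ is smooth and $H(y,g,0)$ is the field (9). The return time is $2\pi+O(\varepsilon)$.

At $g=0$, the field (9) vanishes at $y^0=(0,W_0,0)$, where $W_0=3/(2\chi)$. At this point $p=W_0^2$ and $\Omega=W_0/2$. The Jacobian is block triangular, and its block in $(\operatorname{Re}W,\operatorname{Im}W)$ is

$$\begin{pmatrix}0&W_0\\-3W_0&0\end{pmatrix}.$$

Let $\omega=\sqrt3|W_0|$, and choose $\delta$ so that $\delta/10-5W_0/2=3\omega$. The five eigenvalues are then

$$0,\qquad\pm i\omega,\qquad\pm3i\omega .\tag{10}$$

For any $g$, direct differentiation with $p=N+|W|^2$ shows that the $W$-block has trace $-g$. At the nearby equilibrium with $N=\Xi=0$ and small $g$, one eigenvalue is therefore $-g$, and the other four have real part $-g/2$.

### B.4 The Periodic Orbit and Its Multipliers

Nesterov damping eventually becomes smaller than any fixed averaging error. We therefore need exact information about $P_0=P(\cdot,0)$, which we obtain from time reversal.

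Reversing velocities acts on the section by $\iota(N,W,\Xi)=(N,\bar W,\bar\Xi)$. Its fixed points, which include $y^0$, are the rest states. Without damping,

$$P_0\circ\iota\circ P_0=\iota .\tag{11}$$

*A curve of fixed points.* By (10), the four equations $H_W=H_\Xi=0$ have a unique smooth solution $y(N,g,\varepsilon)$ near $y^0$. Fix $\varepsilon$, set $g=0$, and abbreviate this solution by $y(N)$. Then

$$P_0(y(N))=y(N)+t(N)e_N,$$

where $e_N$ is the first coordinate vector and $t,t'=O(\varepsilon)$.

By (11), the point $y^\dagger=\iota y(N)+t(N)e_N$ satisfies $P_0(y^\dagger)=y^\dagger-t(N)e_N$. Uniqueness gives $y^\dagger=y(N+t(N))$, and hence $t(N+t(N))=-t(N)$. Thus $2|t(N)|\le O(\varepsilon)|t(N)|$, so $t(N)=0$. It also follows that $\iota y(N)=y(N)$. Every $y(N)$ is therefore both a fixed point and a rest state.

*Multipliers without damping.* At these points, (11) shows that $DP_0$ is similar to its inverse. Its spectrum is thus invariant under $\rho\mapsto1/\bar\rho$, a map that preserves arguments. By (10), the five eigenvalues have distinct arguments. All of them therefore have modulus one, along the whole curve.

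*Continuation to positive damping.* The function $H_N(y(N,g,\varepsilon),g,\varepsilon)$ vanishes at $g=0$. It thus equals $g\,\phi(N,g,\varepsilon)$ with $\phi$ smooth, and $\phi(N,g,0)=-N$ by (9). Solving $\phi=0$ gives a branch $y_*(g)$ of fixed points of $P(\cdot,g)$. The branch is smooth in $(g,\varepsilon)$, including at $g=0$.

Its multipliers are $\rho_j(g)=1+2\pi\varepsilon\eta_j$, where the $\eta_j$ are the simple eigenvalues of $D_yH$. Consider the smooth function

$$\frac{|\rho_j|^2-1}{2\pi\varepsilon}=2\operatorname{Re}\eta_j+2\pi\varepsilon|\eta_j|^2 .$$

It vanishes at $g=0$, and at $\varepsilon=0$ it equals $-g$ or $-2g$. It therefore equals $-g+O(\varepsilon g)$ or $-2g+O(\varepsilon g)$.

Let $\Gamma$ be the undamped orbit through $y_*(0)$, and let $(\theta_0,0)$ be the corresponding rest state. Along $\Gamma$,

$$\zeta=(\alpha_1\cos s,\ \alpha_2\cos2s,\ 0)+O(\varepsilon),$$

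where $\alpha_1=8|W_0/\tau|$ and $\alpha_2=4W_0/\tau$ are nonzero. The two cosines never vanish together, and $F=\varepsilon\operatorname{diag}(1,4,25)\zeta+O(\varepsilon^2)$. Hence $\nabla R\ne0$ on $\Gamma$ for small $\varepsilon$.

We now fix $\varepsilon$ small enough that this holds, that return times are at most $2.1\pi$, and that for all small $g\ge0$,

$$|\rho_j(g)|\le1-0.9\pi\varepsilon g\qquad\text{for every }j.\tag{12}$$

We also require the arguments of the $\rho_j(0)$ to be small and close to the ratios in (10). From here on, constants may depend on $\varepsilon$.

### B.5 A Trapping Region for Both Dampings

Let $g$ and $g^+$ be the values of $a/\varepsilon$ at consecutive crossings of the section. For heavy ball, $g^+=g$. For Nesterov damping and return time $T$, we have $g^+=g/(1+\varepsilon gT/3)$. In both cases,

$$g(1-0.7\pi\varepsilon g)\le g^+\le g.\tag{13}$$

During one return, $a/\varepsilon$ differs from $g$ by a smooth multiple of $g^2$. By smooth dependence on parameters, the actual return map differs from $P(y,g)$ by a smooth multiple of $g^2$.

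Let $e=(n,z_1,z_2)\in\mathbb R\times\mathbb C^2$ be the coordinates of $y-y_*(g)$ in an eigenbasis depending smoothly on $g$. The real multiplier is $\rho_0$. Write $O_3$ for $O((|e|+g)^3)$. Taylor expansion, including the change of center and basis from $g$ to $g^+$, gives

$$e^+=\operatorname{diag}\big(\rho_0(g),\rho_1(g),\rho_2(g)\big)e+Q(e)+g^2\mathbf c+O_3 ,$$

with a fixed quadratic map $Q$ and a fixed vector $\mathbf c$.

A change of variables $e\mapsto e+\hat Q(e)+g^2\hat{\mathbf c}$, with $\hat Q$ quadratic, removes every second-order monomial whose multiplier at $g=0$ differs from that of its equation. The multipliers of $n$ and $g$ are $1$. Those of $z_1$ and $z_2$ have small nonzero arguments whose ratio is close to $1:3$. After this change, only the following terms remain:

$$\begin{aligned}
n^+&=\rho_0(g)n+c_0n^2+c_1|z_1|^2+c_2|z_2|^2+c_3g^2+O_3,\\
z_j^+&=\rho_j(g)(1+b_jn)z_j+O_3,\qquad j=1,2 .
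\end{aligned}$$

At $g=0$, the curve of fixed points from Section B.4 is tangent to the $n$-axis. The second equation gives $z_j=O(|n|^3)$ on this curve, and the first then forces $c_0=0$. The nonreal multipliers along the curve are $\rho_j(0)(1+b_jn)+O(n^2)$ and their conjugates. They have modulus one, so $\operatorname{Re}b_j=0$. Consequently $|1+b_jn|=1+O(n^2)$.

Define

$$\mathcal T_g=\{|z_1|,|z_2|\le K_1g,\ \ |n|\le K_2g\}.$$

The rest state $y_*(0)$ has $e=O(g)$, so it lies in the interior of $\mathcal T_g$ once $K_1$ and $K_2$ are large. Fix such a $K_1$. Then enlarge $K_2$ until

$$0.1\pi\varepsilon K_2\ge(|c_1|+|c_2|)K_1^2+|c_3| .$$

On $\mathcal T_g$, for all sufficiently small $g>0$, (12) and (13) give

$$\begin{aligned}
|z_j^+|&\le K_1g(1-0.9\pi\varepsilon g)+O(g^3)<K_1g^+,\\
|n^+|&\le K_2g(1-0.8\pi\varepsilon g)+O(g^3)<K_2g^+ .
\end{aligned}$$

Thus one return maps $\mathcal T_g$ into the interior of $\mathcal T_{g^+}$.

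By continuity, every solution starting sufficiently close to $(\theta_0,0)$ is in this region after one lap. By induction, all its later crossings lie within $O(g)$ of $y_*(0)$. Grönwall's inequality over one return extends this to the bound $Ca(s)$ on the distance to $\Gamma$ at all times. Since $\nabla R\ne0$ on the compact set $\Gamma$, decreasing $a_0$ gives $\|\nabla R\|\ge c$. ∎

## Appendix C. Remaining Proofs

We use the following scaling. If $\theta(s)$ solves (1) for data $Z$ and damping $a(s)$, then for any $t>0$, the function $\theta(ts)/t$ solves it for data $tZ$ and damping $t\,a(ts)$. Heavy-ball damping $\gamma$ becomes $t\gamma$. Nesterov damping is unchanged, and its starting time becomes $s_0/t$.

### C.1 Proof of Theorem 2

**1 ⇒ 2.** For a Gibbs rule, $U'=\beta\tilde\ell'$, so $\nabla r=\beta\nabla R$. Hence $F=\nabla(\beta^{-1}\log r)$ if $\beta\ne0$, and $F=\nabla\mathbb E[\ell]$ if $\beta=0$.

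**2 ⇒ 3.** This is the standard energy argument. If $F=\nabla\Pi$, then $\Pi+\frac12\|\dot\theta\|^2$ has derivative $-a\|\dot\theta\|^2$. Along a bounded solution, $\dot\theta$ and $\ddot\theta$ are therefore bounded, and $\int a\|\dot\theta\|^2<\infty$.

Since $a$ is nonincreasing and $\int a=\infty$, there are integers $n_j\to\infty$ with $\int_{n_j}^{n_j+1}\|\dot\theta\|^2\to0$. Bounded acceleration implies that $\dot\theta\to0$ uniformly on these intervals. Integrating (1) over them gives $F(\theta(n_j))\to0$, and hence $\nabla R(\theta(n_j))\to0$.

**3 ⇒ 1.** If the rule is not Gibbs, apply Theorem 3 with initial damping $a_0$. Rescale with $t=\gamma/a_0$ for heavy ball, or with $t=3/(a_0s_0)$ for Nesterov damping. The resulting bounded solution violates Definition 1.

Finally, if $Ce^{\beta\ell}$ is even, then $\beta\ell'(0)=0$, so $\beta=0$. ∎

### C.2 Proof of Proposition 1

Scaling shows that $\gamma_c(B)=c_*B$. Scaling with $t<1$ shows that if one damping fails within the feature bound $B$, then so does every smaller positive damping. Theorem 3 gives $c_*>0$.

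For the upper bound, $F$ is an average of sample gradients, so $\|F\|\le GB$. From rest, variation of constants gives $\|\dot\theta\|\le GB/\gamma$. Hence, almost everywhere,

$$|\dot r|\le\Lambda B\|\dot\theta\|\,r\le\frac{\Lambda GB^2}{\gamma}\,r .$$

If $\gamma^2>\Lambda GB^2/2$, the right side of (3) is at most $-c\,r\|\dot\theta\|^2$ for some $c>0$. On a bounded solution, $R$ is bounded and $r$ is bounded away from zero. Thus $\int\|\dot\theta\|^2<\infty$, and the unit-interval argument of Section C.1 gives $\nabla R\to0$. ∎

### C.3 Proof of Proposition 2

Stop (2) when $(\theta_k,v_k)$ leaves a fixed compact set. Until then, it is the Euler scheme for (1) with errors $h_k\Delta_{k+1}+O(h_k^2)$, where the $\Delta_k$ are bounded martingale differences. Doob's inequality gives

$$\Pr\Big(\sup_n\Big\|\sum_{k<n}h_k\Delta_{k+1}\Big\|>\eta\Big)\le\frac{C}{\eta^2}\sum_kh_k^2 .\tag{14}$$

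(i) Choose $s_1<s_\infty$ with $R(\theta(s_1))>M+1$. Take a compact neighborhood of the solution on $[s_0,s_1]$ as the stopping set. On this interval, $\sum h_k^2=O(h)$. By (14) and the discrete Grönwall inequality, the iterates converge to the solution uniformly in probability. This proves (i).

(ii) Let $\varphi_t$ be the heavy-ball flow. Let $\mathcal K$ be the union of its arcs from $\mathcal T_g$ to their next crossings. This set is compact and forward invariant, and it contains $(\theta_0,0)$. Take as the stopping set a compact neighborhood of $\mathcal K$ on which $\|\nabla R\|\ge c'>0$.

By transversality, the set $\{\varphi_t(y):y\in\operatorname{int}\mathcal T_g,\ t>0\}$ is open, and it lies in $\mathcal K$. Let $T_0$ exceed all return times. Section B.5 then shows that $\bigcup_{t\in[T_0,T_0+1]}\varphi_t(\mathcal K)$ is a compact subset of $\operatorname{int}\mathcal K$.

Suppose that $\sum h_k^2\le\eta^2\le1$ and that the event in (14) does not occur. Divide the iterations into blocks whose durations lie in $[T_0,T_0+1]$. In a block that starts in $\mathcal K$, Grönwall's inequality keeps the iterates within $O(\eta)$ of the flow. For a small fixed $\eta$, they remain in the stopping set and finish the block in $\mathcal K$. Induction gives $\|\nabla R(\theta_k)\|\ge c'$ for all $k$.

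Take $C'=\max\{C,1\}/\eta^2$. The claimed bound then follows from (14) when $\sum h_k^2\le\eta^2$, and it is trivial otherwise. ∎
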